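# APEX DUALITY FOR COERCIVE CONVEX PROGRAMS IN BANACH SPACES WITHOUT $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper extends the Apex duality theorem of Duffin, Karney and Prisman to Banach spaces and weakens its hypothesis. The programs have finitely many real-valued continuous convex functions, whose maximum is assumed to be unbounded at infinity. The dual objective averages countably many tangent planes whose contact points lie in a compact set. We show that this dual has the Lagrangian value for every such program if and only if the space contains no copy of $c_0$. Three planes suffice if the complexified space has the analytic Radon–Nikodým property. In $\mathbb R^n$ we obtain a dual with $n+1$ planes and explicit weights which is feasible exactly for canonical programs, and which then has no duality gap.

## 1. Introduction

This paper is concerned with lower bounds for a convex program which can be read off from tangent planes. Duffin [7] obtained such bounds in $\mathbb R^n$ from the apex of a cone formed by $n+1$ planes. Duffin, Karney and Prisman [8] applied his construction to the Lagrangian of a differentiable convex program. By their Theorem 4.4, feasibility of the resulting Apex dual forces the Apex, Lagrangian and primal values to agree. Their theorem leaves three questions.

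a) The hypothesis says that some Lagrangian is unbounded at infinity, which no linear program satisfies. How far can it be weakened?

b) In which Banach spaces can the $n+1$ contact points be replaced by a relatively compact set?

c) When does a fixed finite number of planes suffice in infinite dimensions?

The equality of the Lagrangian and primal values is well understood; see Duffin [6] for reflexive spaces and [4], [11] for later criteria. Certificates made of finitely many tangent planes have been studied in finite dimensions [1], [2], [17]. In a nonreflexive space there is a further difficulty, which Lagrangian duality does not address. A function which is unbounded at infinity may have no horizontal tangent plane. Ekeland's principle [10] supplies nearly horizontal planes, but a lower bound on the whole space requires slopes which cancel exactly.

The closest results we know concern norm-attaining functionals. Under the Radon–Nikodým property these form a residual set, so every functional is a difference of two of them. This fails in $c_0$; see [16, Section 1] and also [9]. Fonf [12] related the size of sets of support functionals to the absence of $c_0$. Pérez and Raja [18] characterized the spaces without $c_0$ by the smallness of finite intersections of translates and reflections of bounded sets. We use a variant of their result.

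We answer (b) completely. For coercive programs, as defined in Section 3, compact contact sets always recover the Lagrangian value if and only if the space contains no isomorphic copy of $c_0$. For (a), we let the multiplier vary with the contact point. In $\mathbb R^n$ the resulting dual is feasible exactly for coercive programs, and it is then exact. For (c), we prove that three planes suffice under the analytic Radon–Nikodým property. This answers (c) for Banach lattices, but not for all spaces.

Section 2 introduces systems of tangent planes and gives the obstruction in spaces containing $c_0$. Section 3 adds constraints. The duality theorem is proved in Section 4, and the last section comments on its use and limits.

## 2. The unconstrained case

Throughout, $X\ne\{0\}$ is a real Banach space, and convex functions on $X$ are real-valued and continuous. They need not be differentiable. We use their standard properties [19]: they are locally Lipschitz, have subgradients everywhere, and obey the sum and chain rules. We also use the *maximum rule*: a subgradient of a finite maximum is a convex combination of subgradients of the active functions.

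Let $h$ be convex and let $p\in\partial h(x)$. The *tangent plane* with contact point $x$ and slope $p$ is the affine minorant
$$y\mapsto\phi+p(y),\qquad \phi=h(x)-p(x).$$

An *Apex system* for $h$ is a finite or countable family of tangent planes, with bounded contact points $x_j$ and bounded slopes $p_j$, together with weights satisfying
$$w_j>0,\qquad \sum_jw_j=1,\qquad \sum_jw_jp_j=0.\tag{2.1}$$
The last series converges absolutely in $X^*$. The numbers $\phi_j$ are bounded, because $\phi_j\le h(0)$ and $h$ has a continuous affine minorant. The *value* of the system is
$$\psi=\sum_jw_j\phi_j.$$
Averaging the tangent inequalities gives $\psi\le\inf h$.

A system is *compact* if its contact points form a relatively norm compact set. It is *pointed* if its slopes separate the points of $X$. For a pointed system, (2.1) shows that every $d\ne0$ has $p_j(d)>0$ for some $j$. Thus the region above all the planes contains no horizontal half-line.

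These definitions extend those of [7]. Given $n+1$ slopes in $\mathbb R^n$, put
$$\Delta=\begin{pmatrix}1&\cdots&1\\p_0&\cdots&p_n\end{pmatrix}.\tag{2.2}$$
If the cofactors of the first row are positive, then $\det\Delta>0$. The cofactors divided by $\det\Delta$ are the weights of a pointed system, and $\psi$ is the height of the apex.

The function $h$ is *unbounded at infinity* if $h(x)\to+\infty$ as $\|x\|\to\infty$. In that case $h\ge h(0)+1$ outside some ball. Convexity along rays, together with an affine minorant on the ball, gives constants $a>0$ and $b$ with
$$h(x)\ge a\|x\|-b\qquad(x\in X).\tag{2.3}$$
If $p\in\partial h(x)$ and $\|p\|\le a/2$, then $a\|x\|-b\le h(0)+a\|x\|/2$. Hence $\|x\|\le R$, where $R=2(h(0)+b)/a$, and
$$\phi\ge\inf h-R\|p\|\qquad\text{whenever }\|p\|\le a/2.\tag{2.4}$$

**EXAMPLE 1.** On $\ell_1$, let $h(x)=\|x\|^2-2\sum_n(1-1/n)x_n$. Its infimum is $-1$ and is not attained, so no tangent plane is horizontal. However, $p=(2,-1,0,\dots)$ is a subgradient at the first unit vector, and $-p$ is a subgradient at the second. Both planes have $\phi=-1$, so together they certify the infimum.

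In the presence of $c_0$, even a compact set of contact points may leave a gap. The construction rests on the familiar fact that norm-attaining functionals on $c_0$ are finitely supported.

**PROPOSITION 2.1.** *Assume that $X$ contains a copy of $c_0$. Then there is a Lipschitz convex function $h$, unbounded at infinity, such that $\inf h\ge1/2$ while every compact Apex system has value $0$. Compact systems for $h$ exist, and pointed ones exist if $X$ is separable.*

**PROOF.** Let $(e_n)_{n\ge1}$ be equivalent to the unit vector basis of $c_0$, with closed span $Y$. Extend its coordinate functionals to $e_n^*\in X^*$ with $\|e_n^*\|\le\kappa$. Then
$$\nu(x)=\max\Big\{\sup_n|e_n^*(x)|,\ 2\kappa\operatorname{dist}(x,Y)\Big\}$$
is an equivalent norm. Indeed, take $y\in Y$ with $\|x-y\|\le2\operatorname{dist}(x,Y)$. Then $\sup_n|e_n^*(y)|\le2\nu(x)$, so both $\|y\|$ and $\|x-y\|$ are at most a fixed multiple of $\nu(x)$.

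Put $N=\max\{1,\nu\}$ and $h=\max\{h_1,h_2\}$, where
$$h_1(x)=N(x)-\sum_{n\ge2}2^{-n}e_n^*(x),$$
$$h_2(x)=2|e_1^*(x)|+\sum_{n\ge2}4^{-n}|e_n^*(x)|+\operatorname{dist}(x,Y).$$
Since $h_1\ge N/2$, the function $h$ is unbounded at infinity and $\inf h\ge1/2$.

Consider a system whose contact points lie in a compact set $K$. Every $x$ satisfies
$$\limsup_n|e_n^*(x)|\le\kappa\operatorname{dist}(x,Y)\le\nu(x)/2.$$
By equicontinuity and compactness, there is $n_0\ge2$ such that
$$|e_n^*(x)|\le\tfrac12\nu(x)+\tfrac14\le\tfrac34N(x)\qquad(x\in K,\ n\ge n_0).$$
For these $x$ and $n$ we have $N(x\pm e_n/4)\le N(x)$. Hence every subgradient of $N$ at $x$ vanishes at $e_n$.

By the maximum rule, $p_j=\theta_jp_j'+(1-\theta_j)p_j''$, where $p_j'\in\partial h_1(x_j)$, $p_j''\in\partial h_2(x_j)$, and only active functions have positive weight. For $n\ge n_0$ we have $p_j'(e_n)=-2^{-n}$. Since $h_2$ is a seminorm, $|p_j''(e_n)|\le h_2(e_n)=4^{-n}$. Thus (2.1) gives
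$$2^{-n}\sum_jw_j\theta_j\le4^{-n}\qquad(n\ge n_0),$$
and every $\theta_j$ is zero. All the planes are therefore tangent to the seminorm $h_2$. They have $\phi_j=0$, so $\psi=0$.

Finally, $h=h_2$ near $\pm e_1$, and $\partial h(-e_1)=-\partial h(e_1)$. The set $\partial h(e_1)$ contains $2e_1^*$, each $2e_1^*+4^{-n}e_n^*$ with $n\ge2$, and each $2e_1^*+y^*$ with $y^*$ in the unit ball of $Y^\perp$. If $X$ is separable, countably many of these separate points. Pair each chosen slope at $e_1$ with its negative at $-e_1$, and give the two the same weight. This yields the required system. ∎

## 3. The constrained case

Let $f,g_1,\dots,g_m$ be convex on $X$, where $m\ge0$. The primal program and its Lagrangian dual have the values
$$MP=\inf\{f(x):g_i(x)\le0,\ i=1,\dots,m\},\tag{P}$$
$$MD=\sup_{\lambda\ge0}\inf_xL(x,\lambda),\qquad L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x).\tag{D}$$

We call (P) *coercive* if $G=\max\{f,g_1,\dots,g_m\}$ is unbounded at infinity. Since
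$$L(x,\lambda)\le\Big(1+\sum_i\lambda_i\Big)G(x),\tag{3.1}$$
this holds whenever some Lagrangian is unbounded at infinity.

In $\mathbb R^n$, the coercive programs are the *canonical* programs of [6], [8]. These are the programs for which some set $\{f\le\alpha,\ g_i\le\delta\ \text{for all } i\}$ with $\delta>0$ is nonempty and bounded. To see this, recall that a convex function on $\mathbb R^n$ with one nonempty bounded sublevel set is unbounded at infinity, and apply this to $\max\{f-\alpha,g_1-\delta,\dots,g_m-\delta\}$. For the converse, take $\alpha=\delta$ large.

An *Apex system for* (P) is defined as in Section 2, except that each plane has its own multiplier:
$$p_j\in\partial_xL(x_j,\lambda^j),\qquad\phi_j=L(x_j,\lambda^j)-p_j(x_j).$$
The vectors $\lambda^j\ge0$ are required to be bounded. The *Apex dual* seeks
$$MA=\sup\{\psi:\text{the system is compact}\}.\tag{A}$$
Let $MA_\infty$ be the supremum over all systems, and $MA_k$ the supremum over systems of at most $k$ planes. In particular, $MA_1$ is the value of the Wolfe dual. An empty supremum is $-\infty$.

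Every system satisfies $\psi\le L(y,\sum_jw_j\lambda^j)$ for all $y$. Consequently
$$MA_k\le MA\le MA_\infty\le MD\le MP.\tag{3.2}$$

In $\mathbb R^n$ we also consider the *simplicial dual* (S), with value $MS$. It admits only systems of $n+1$ planes for which the first-row cofactors of (2.2) are positive. For differentiable data, its variables are the $x_j$ and $\lambda^j$, its objective is explicit, and it has no equality constraints. The dual of [8] is (S) with all multipliers equal.

**EXAMPLE 2.** Minimize $x$ subject to $-x\le0$. Every Lagrangian is linear, so the dual of [8] is infeasible. The multipliers $2$ and $0$ give the slopes $-1$ and $1$. These are feasible for (S), with value $0=MP$.

**PROPOSITION 3.1.** *If (S) is feasible, then (P) is coercive. If it has a feasible system with a common multiplier $\lambda$, then $L(\cdot,\lambda)$ is unbounded at infinity.*

**PROOF.** The system is finite and pointed. By compactness of the unit sphere, $\max_jp_j(y)\ge r\|y\|$ for some $r>0$. Hence
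$$\max_jL(y,\lambda^j)\ge\min_j\phi_j+r\|y\|.$$
This gives the second assertion, and the first follows from (3.1). ∎

The next lemma removes the constraints. It uses the classical exact penalty function. The argument for a common multiplier comes from [8, Lemma 4.1].

**LEMMA 3.2.** *Let (P) be coercive. There is a nonempty family $\mathcal H$ of convex functions, each unbounded at infinity, such that*
$$\sup_{h\in\mathcal H}\inf h\ge MD,$$
*and such that every Apex system for a member of $\mathcal H$ is an Apex system for (P), with the same planes and contact points. If some Lagrangian is unbounded at infinity, then $\mathcal H$ can be chosen to consist of Lagrangians.*

**PROOF.** For $c>0$, put
$$P_c=f+c\sum_i\max\{g_i,0\}.$$
Write $G(x)\ge a\|x\|-b$ and $f(x)\ge-a'\|x\|-b'$, where $a>0$. At points where $G=f$ we have $P_c\ge G$. At the other points,
$$P_c(x)\ge f(x)+cG(x)\ge(ca-a')\|x\|-b'-cb.$$
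Thus $P_c$ is unbounded at infinity when $ca>a'$. Let $\mathcal H$ consist of these functions. Since $P_c\ge L(\cdot,\lambda)$ for $\lambda\in[0,c]^m$, the asserted inequality holds.

Let $p\in\partial P_c(x)$. The sum and maximum rules give $\lambda\in[0,c]^m$ with $p\in\partial_xL(x,\lambda)$ and $L(x,\lambda)=P_c(x)$. This proves the assertion about systems.

Now suppose that $L(\cdot,\mu)$ is unbounded at infinity, and let $\mathcal H$ consist of all Lagrangians with that property. If $\inf L(\cdot,\lambda)$ is finite and $0<s<1$, then $(1-s)L(\cdot,\lambda)+sL(\cdot,\mu)$ belongs to $\mathcal H$. Its infimum is at least $(1-s)\inf L(\cdot,\lambda)+s\inf L(\cdot,\mu)$. Let $s\to0$. ∎

Outside reflexive spaces the last inequality in (3.2) can be strict, so $MD$ is the right target for the Apex dual.

**EXAMPLE 3.** Let $X$ be nonreflexive. By James's theorem [15], some functional $\ell$ of norm one does not attain its norm. Take $f(x)=\|x\|^2-2\ell(x)$ and $g(x)=\|x\|-\ell(x)$. The program is coercive and only the origin is feasible, so $MP=0$. For every $\lambda\ge0$, the function
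$$L(x,\lambda)=(\|x\|-1)^2-1+(2+\lambda)g(x)$$
has the unattained infimum $-1$. Hence $MD=-1$ and $MA_1=-\infty$.

We close the section with two published results needed below.

**THEOREM 3.3** (Bessaga and Pełczyński [3]). *If $X$ contains no copy of $c_0$ and the sums $\sum_{n\in A}d_n$, over all finite sets $A$, are bounded, then $\sum_nd_n$ converges unconditionally.*

A complex Banach space $Z$ has the *analytic Radon–Nikodým property* if every bounded holomorphic map from the unit disc into $Z$ has radial limits almost everywhere. The complexification of a Banach lattice without $c_0$ has this property [5]. An example is $L_1[0,1]$, which lacks the ordinary Radon–Nikodým property.

A continuous function $\sigma:Z\to\mathbb R$ is *plurisubharmonic* if, for all $u$ and $v$, the mean of $\sigma(u+e^{i\tau}v)$ over $\tau\in[0,2\pi]$ is at least $\sigma(u)$. A minimum is *strong* if every minimizing sequence converges to the minimizer.

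**THEOREM 3.4** (Ghoussoub, Lindenstrauss and Maurey [13]; see also [14]). *Let $Z$ have the analytic Radon–Nikodým property, let $C\subset Z$ be nonempty, closed and bounded, and let $F$ be bounded and lower semicontinuous on $C$. For every $\eta>0$ there is a plurisubharmonic function $\sigma$ on $Z$, with Lipschitz constant at most $\eta$, such that $F-\sigma$ has a strong minimum on $C$.*

## 4. Duality results

In the next four statements, $h$ is convex and unbounded at infinity. We begin with a standard consequence of Ekeland's principle.

**LEMMA 4.1.** *Let $t>\inf h$ and $D=\{h\le t\}$. There is $r>0$ such that every $q\in X^*$ with $\|q\|\le r$ is a norm limit of subgradients of $h$ at points of $D$. If $X$ is reflexive, then $q$ is itself such a subgradient.*

**PROOF.** Choose $z$ with $\gamma=t-h(z)>0$, and let $D$ lie in the ball of radius $R'$ about $z$. If $x\notin D$, the segment from $z$ to $x$ meets $\{h=t\}$. Convexity then gives $h(x)-h(z)\ge(\gamma/R')\|x-z\|$.

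Put $r=\gamma/(2R')$ and let $\|q\|\le r$. The function $h-q$ is bounded below, and outside $D$ it exceeds its value at $z$. For each $\eta>0$, Ekeland's principle gives a point $x$ with $(h-q)(x)\le(h-q)(z)$ which minimizes $h-q+\eta\|\cdot-x\|$. Thus $x\in D$, and the sum rule gives $p\in\partial h(x)$ with $\|p-q\|\le\eta$.

If $X$ is reflexive, then $D$ is weakly compact, and $h-q$ attains its global minimum there. ∎

In a nonreflexive space the sets $\{h\le t\}$ need not shrink as $t$ decreases. We make them shrink by taking maxima of translates of $h$. The following lemma is a variant of [18, Theorem 3.1], in which all the translations lie in one compact set.

**LEMMA 4.2.** *Assume that $X$ contains no copy of $c_0$, and let $t>\inf h$. There are finite sets $\{0\}=K_0\subset K_1\subset\cdots$, with relatively compact union, such that*
$$h_n(x)=\max_{u\in K_n}h(x+u),\qquad D_n=\{h_n\le t\}\tag{4.1}$$
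*satisfy $\inf h_n<t$ for all $n$ and $\operatorname{diam}D_n\to0$.*

**PROOF.** Suppose that $K_n$ has been chosen with $\inf h_n<t$. The set $D_n\subset D_0$ is bounded, and $\{h_n<t\}$ is dense in it by convexity. Choose $z_n$ and $z_n+d_n$ in $\{h_n<t\}$ with
$$\|d_n\|\ge\tfrac12\operatorname{diam}D_n.$$
Put $K_{n+1}=K_n\cup(K_n+d_n)$. Then
$$h_{n+1}(z_n)=\max\{h_n(z_n),h_n(z_n+d_n)\}<t,$$
so the construction continues.

The set $K_{n+1}$ consists of the subset sums of $d_0,\dots,d_n$. It contains $0$, and $z_n+K_{n+1}\subset D_0$. Hence every finite subset sum has norm at most $\operatorname{diam}D_0$. By Theorem 3.3, $\sum d_n$ converges unconditionally. In particular $d_n\to0$, so $\operatorname{diam}D_n\to0$. Moreover, the finite subset sums of the tails tend uniformly to zero, so $\bigcup K_n$ is totally bounded. ∎

We now use subgradients of each $h_n$ to cancel the slope left over from the previous stages, as in the proof of the open mapping theorem. The residuals are given prescribed directions in order to make the system pointed.

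**PROPOSITION 4.3.** *For every $\varepsilon>0$, the function $h$ has an Apex system with value at least $\inf h-\varepsilon$. The system can be chosen compact if $X$ contains no copy of $c_0$, pointed if $X$ is separable, and both if both conditions hold.*

**PROOF.** Fix $t>\inf h$. If $X$ contains $c_0$, put $K_n=\{0\}$ for all $n$, and let $M=1$.

Otherwise, take the sets of Lemma 4.2. The closed sets $D_n$ decrease to a single point $z$. Since $h$ is locally Lipschitz, its subgradients are bounded by some $M\ge1$ on a neighborhood of the compact set $z+\overline{\bigcup K_n}$. For large $n$, this neighborhood contains $D_n+K_n$. Keep $K_0$, delete finitely many of the other sets, and renumber, so that the inclusion holds for all $n\ge1$.

In both cases define $h_n$ and $D_n$ by (4.1), and put $B=\sup_{x\in D_0}\|x\|$. Fix $0<\theta<1$, and set
$$\beta_0=1-\theta,\qquad\beta_n=\theta2^{-n}\quad(n\ge1).$$
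Apply Lemma 4.1 to $h_n$ and $t$ to get a radius $r_n$, which we may take to be at most $\theta$. Put
$$\rho_n=\tfrac13\min\{\beta_nr_n,\beta_{n+1}r_{n+1}\}\quad(n\ge0),\qquad\rho_{-1}=0.$$
Choose functionals $v_n$ of norm one. If $X$ is separable, choose them so that $\sup_n|v_n(d)|=\|d\|$ for all $d$.

We select $y_n\in D_n$ and $q_n\in\partial h_n(y_n)$ so that the sums $S_n=\sum_{k\le n}\beta_kq_k$ satisfy
$$\|S_n-\rho_nv_n\|\le\rho_n/2.\tag{4.2}$$
Start with $S_{-1}=0$. At stage $n$ we have $\|S_{n-1}\|\le\frac32\rho_{n-1}$. Therefore $(\rho_nv_n-S_{n-1})/\beta_n$ has norm at most $r_n$. Lemma 4.1 gives $y_n$ and $q_n$ with $q_n$ within $\rho_n/(2\beta_n)$ of this functional, and (4.2) follows. It also follows that
$$\|q_n\|\le\frac{3(\rho_n+\rho_{n-1})}{2\beta_n}\le r_n\le\theta,\qquad S_n\to0.$$

By the maximum rule, $q_n$ is a convex combination
$$q_n=\sum_{u\in K_n}\alpha_{n,u}p_{n,u},\qquad p_{n,u}\in\partial h(y_n+u).$$
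Give the plane with contact point $y_n+u$ and slope $p_{n,u}$ the weight $\beta_n\alpha_{n,u}$, and discard planes of weight zero. All contact points lie in $D_0$, and all slopes have norm at most $M$. The weights sum to one, and the weighted slopes sum to $\lim S_n=0$. We have therefore obtained an Apex system.

Each of its planes satisfies $\phi\ge\inf h-B\|p\|$. The plane with $n=0$ has slope $q_0$, and the others have total weight $\theta$. Hence
$$\psi\ge\inf h-B(1+M)\theta.$$
Neither $B$ nor $M$ depends on $\theta$, so a small $\theta$ gives the required value.

If $X$ contains no copy of $c_0$, then $y_n\to z$. The contact points lie in the compact set $(\{y_n:n\ge0\}\cup\{z\})+\overline{\bigcup K_n}$.

Finally, let $X$ be separable and suppose that all slopes of the system vanish at $d$. Then $S_n(d)=0$ for all $n$. By (4.2), $|v_n(d)|\le\|d\|/2$ for all $n$, so $d=0$. ∎

The next result replaces the infinite cancellation by one with three terms. Up to translation, a triple of points of $X$ is a point of the complexification of $X$. We use Theorem 3.4 to choose a triple for which the best translation exists.

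**PROPOSITION 4.4.** *Assume that the complexification $Z$ of $X$ has the analytic Radon–Nikodým property. For every $\varepsilon>0$, the function $h$ has an Apex system of three planes, with equal weights and value at least $\inf h-\varepsilon$.*

**PROOF.** Give $Z$ the norm $\|u\|=\sup_\tau\|\operatorname{Re}(e^{i\tau}u)\|$, which extends that of $X$. Let $\omega=e^{2\pi i/3}$ and $A_ju=\operatorname{Re}(\omega^ju)$ for $j=1,2,3$. For $x\in X$ and $u\in Z$, define
$$H(x,u)=\frac13\sum_{j=1}^3h(x+A_ju),\qquad F(u)=\inf_xH(x,u).$$
The identities
$$x=\frac13\sum_j(x+A_ju),\qquad u=\frac23\sum_j\omega^{-j}(x+A_ju),$$
together with (2.3), give
$$H(x,u)\ge a\max\{\|x\|,\|u\|/2\}-b.\tag{4.3}$$
Thus $F$ is finite and convex. It is continuous because it is majorized by $H(0,\cdot)$. The set $C=\{F\le F(0)+1\}$ is closed and bounded, and $F$ is bounded on it.

Take $0<\eta\le a/4$ with $\eta\sup_{u\in C}\|u\|<1$. Let $\sigma$ be given by Theorem 3.4, and let $\bar u$ be the strong minimizer of $F-\sigma$ on $C$. Then
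$$F(u)\ge F(\bar u)-\eta\|u-\bar u\|\qquad(u\in C).\tag{4.4}$$
Taking $u=0$ gives $F(\bar u)<F(0)+1$. Hence $C$ contains a closed ball of some radius $\rho>0$ about $\bar u$.

We claim that the infimum defining $F(\bar u)$ is attained. Let $(x_n)$ be a minimizing sequence. It is bounded by (4.3), so there is $s\in(0,1/2]$ with $s\|x_n-x_k\|\le\rho$ for all $n,k$. Put
$$d=x_n-x_k,\qquad z=\tfrac12(x_n+x_k),\qquad c_j(\tau)=s\cos(\tau+2\pi j/3).$$
Then
$$z+A_j(\bar u+se^{i\tau}d)=\big(\tfrac12+c_j(\tau)\big)(x_n+A_j\bar u)+\big(\tfrac12-c_j(\tau)\big)(x_k+A_j\bar u).$$
The right side is a convex combination, and each $c_j$ has mean zero. Applying $h$ and averaging over $j$ and $\tau$, we obtain
$$\frac1{2\pi}\int_0^{2\pi}F(\bar u+se^{i\tau}d)\,d\tau\le\frac{H(x_n,\bar u)+H(x_k,\bar u)}2=F(\bar u)+\varepsilon_{n,k},$$
where $\varepsilon_{n,k}\to0$ as $n,k\to\infty$.

The mean of $\sigma$ over the same circle is at least $\sigma(\bar u)$. So at some point of the circle, $F-\sigma$ is within $\varepsilon_{n,k}$ of its minimum. That point lies in $C$, at distance $s\|x_n-x_k\|$ from $\bar u$. Since the minimum is strong, $(x_n)$ is a Cauchy sequence. Its limit $\bar x$ satisfies $H(\bar x,\bar u)=F(\bar u)$, which proves the claim.

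By (4.4), the pair $(\bar x,\bar u)$ is a local, and hence global, minimizer of the convex function $H(x,u)+\eta\|u-\bar u\|$. The sum and chain rules give $p_j\in\partial h(\bar x+A_j\bar u)$ with
$$p_1+p_2+p_3=0,\qquad\Big|\frac13\sum_jp_j(A_ju)\Big|\le\eta\|u\|\quad(u\in Z).$$
Take $u=\omega^{-k}y$ with $y\in X$. Then $A_ku=y$, and $A_ju=-y/2$ for $j\ne k$. The inequality becomes $|p_k(y)|/2\le\eta\|y\|$, so every slope has norm at most $2\eta$. By (2.4), the three planes form a system with value at least $\inf h-2R\eta$. It remains to take $\eta$ small. ∎

We can now prove the duality theorem.

**THEOREM 4.5.** *Let $f,g_1,\dots,g_m$ be real-valued continuous convex functions on a Banach space $X$, and assume that (P) is coercive.*

(i) *In every case, $MA_\infty=MD>-\infty$.*

(ii) *If $X$ contains no copy of $c_0$, then (A) is feasible and $MA=MD$. If $X$ is also separable, the supremum may be restricted to pointed compact systems.*

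(iii) *If the complexification of $X$ has the analytic Radon–Nikodým property, then $MA_3=MD$.*

(iv) *If $X$ is reflexive, then $MA_1=MA=MD=MP$, and $MP$ is attained whenever (P) has a feasible point.*

(v) *If $X=\mathbb R^n$, then (S) is feasible and $MS=MD=MP$.*

*If some Lagrangian is unbounded at infinity, all these statements remain true when the planes of each system are required to share one multiplier.*

**PROOF.** Let $\mathcal H$ be the family of Lemma 3.2. By that lemma and (3.2), a class of systems has supremum $MD$ as soon as, for each $h\in\mathcal H$, it contains systems for $h$ with values approaching $\inf h$. Proposition 4.3 thus gives (i) and (ii), and Proposition 4.4 gives (iii). Here $MD>-\infty$ because a system exists and has a finite value.

If $X$ is reflexive, each $h\in\mathcal H$ attains its minimum. The horizontal tangent plane there is a system, so $MA_1=MD$. If $MD=+\infty$, then $MP=+\infty$ by (3.2), and (P) has no feasible point. Suppose that $MD$ is finite. For large $c$, the minimum of $P_c$ is the value of a system and so is at most $MD$. The sets $\{P_c\le MD\}$ are then nonempty, weakly compact and decreasing in $c$. A common point $\bar x$ satisfies $g_i(\bar x)\le0$ for all $i$ and $f(\bar x)\le MD$. This proves (iv).

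For (v), let $h\in\mathcal H$, and let $e_1,\dots,e_n$ be the unit vectors. By Lemma 4.1, for small $s>0$ the vectors
$$p_0=-s(e_1+\dots+e_n),\qquad p_j=se_j\quad(j=1,\dots,n)$$
are slopes of tangent planes of $h$. Every first-row cofactor of (2.2) equals $s^n$. By (2.4), the value of this system tends to $\inf h$ as $s\to0$. Thus $MS=MD$, and (iv) gives $MD=MP$.

For the last assertion, choose $\mathcal H$ to consist of Lagrangians. ∎

Part (iv) is essentially Duffin's theorem [6], and Example 3 shows that it fails in every nonreflexive space. Part (ii) is also best possible.

**COROLLARY 4.6.** *For a Banach space $X$, the following are equivalent.*

(1) *$X$ contains no copy of $c_0$.*

(2) *$MA=MD$ for every coercive program on $X$.*

(3) *$MA=MD=MP$ for every coercive program on $X$ which has a point where all $g_i$ are negative.*

(4) *$MA=MP$ for every unconstrained coercive program on $X$ whose Apex dual is feasible.*

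*If $X$ is a Banach lattice, these are also equivalent to the following.*

(5) *$MA_3=MD$ for every coercive program on $X$.*

**PROOF.** Theorem 4.5(ii) shows that (1) implies (2). Slater's theorem [19] shows that (2) implies (3), and (4) is a special case of (3). Proposition 2.1 shows that (4) implies (1). For a Banach lattice, (1) implies (5) by [5] and Theorem 4.5(iii). Finally, (5) implies (2) by (3.2). ∎

**COROLLARY 4.7.** *In $\mathbb R^n$, the dual (S) is feasible if and only if (P) is canonical. In that case the simplicial, Wolfe, Lagrangian and primal values agree, and the primal value is attained if it is finite.*

**PROOF.** Combine Proposition 3.1 with parts (iv) and (v) of Theorem 4.5. ∎

For functions defined on all of $\mathbb R^n$, Theorem 4.4 of [8] is the common-multiplier case of parts (iv) and (v). Indeed, by Proposition 3.1 its hypothesis supplies a Lagrangian which is unbounded at infinity. Example 2 shows that the hypothesis of Corollary 4.7 is strictly weaker.

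## 5. Computational remarks

For differentiable data in $\mathbb R^n$, testing a candidate for (S) takes the same gradient evaluations and determinants as testing one for the dual of [8]. The only change is that $n+1$ multiplier vectors are stored. The cofactor inequalities are strict, so feasibility survives small changes in the contact points and in the nonnegative multipliers.

In infinite dimensions, equation (2.1) is linear in the weights once the planes are chosen. We do not eliminate it by a cofactor formula, and the proofs give no rate of convergence. A countable system can nevertheless be truncated. For each nonempty finite index set $J$ and each feasible $y$,
$$f(y)\ge\frac{\sum_{j\in J}w_j\phi_j-\big\|\sum_{j\in J}w_jp_j\big\|\,\|y\|}{\sum_{j\in J}w_j}.$$
As $J$ exhausts the index set, the right side tends to $\psi$ uniformly on bounded sets.

Under the hypothesis of Theorem 4.5(iii), no truncation is needed. We do not claim that three is the least possible number of planes there. We have also not determined whether finitely many planes suffice in every Banach space without $c_0$.
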